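# The Number of Parameters for Optimal Robust Memorization with ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network robustly memorizes a dataset when it correctly classifies a whole $L_\infty$ ball around every sample. Optimal robust memorization asks one parameter count to serve all radii below half the separation bound. Yu, Gao and Zhang showed that $O(Nn)$ nonzero parameters suffice for $N$ points in $\mathbb R^n$, and asked for the optimal number. We characterize this worst-case number up to an absolute constant factor, for all $N$, $n$ and any number of labels. Depth and weights are unrestricted, and the architecture may depend on the data and the radius. The answer is the largest number of axis-parallel hyperplanes needed to separate the differently labelled cubes of a dataset.

For fixed $\varepsilon>0$, this is $\Theta(Nn)$ if $n\le N^{1-\varepsilon}$ and $\Theta(N^2)$ if $n\ge N^{1+\varepsilon}$. The natural guess $\Theta(N\min\{N,n\})$ is nevertheless false: at $n=N$ the answer is $o(N^2)$, though at least $N^2e^{-O(\sqrt{\log N})}$. For $n\ge N$ it is within a constant factor of an extremal function of Ruzsa–Szemerédi type, for which we have no closed form. The lower bounds use real-valued data and radii arbitrarily close to the limit.

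## 1 Introduction

The memorization problem asks how large a neural network must be to fit a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^n\times[L]$. For bounded and separated data, deep ReLU networks need only $\widetilde O(\sqrt N+n)$ parameters (Vardi et al., 2022).

Fitting the samples gives no protection against adversarial perturbations. A *robust memorization with budget $\mu$* must return $y_i$ on the entire cube $\|x-x_i\|_\infty\le\mu$. This is possible exactly when $\mu<\lambda_{\mathcal D}/2$, where $\lambda_{\mathcal D}$ is the least $L_\infty$ distance between differently labelled samples. Yu et al. (2024) call a hypothesis space an *optimal robust memorization* of $\mathcal D$ if it can meet every such budget.

Let $\mathcal P_L(N,n)$ be the least number of nonzero parameters that achieves this for every dataset, with no restriction on depth, weights or wiring. Yu et al. proved $\mathcal P_L(N,n)=O(Nn)$. They compared this with the lower bound $\Omega(\sqrt{Nn})$ of Li et al. (2022), and left the optimal number as an open problem. We treat that problem through three questions.

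**Question Q1**: Which property of the data determines the number of parameters?

Place an open cube of radius $\lambda_{\mathcal D}/2$ around each sample. Let $h(\mathcal D)$ be the least number of axis-parallel hyperplanes such that any two differently labelled cubes lie on opposite sides of one of them. Let $h(N,n)$ be its maximum over datasets.

**Theorem 1.1** (Informal). *There is an absolute constant $C$ such that, for all $N,L\ge2$ and $n\ge1$,*
$$\tfrac14\,h(N,n)\le \mathcal P_L(N,n)\le C\,h(N,n).$$

In the worst case, then, a network pays a constant number of parameters for each separating hyperplane. Depth cannot avoid this payment, and everything else costs at most a comparable amount.

**Question Q2**: How large is this number, and can $O(Nn)$ be improved?

**Theorem 1.2** (Informal). *Fix $\varepsilon>0$. Uniformly in $L\ge2$:*

1. *$\mathcal P_L(N,n)=\Theta(Nn)$ for $n\le N^{1-\varepsilon}$, and $\mathcal P_L(N,n)=\Theta(N^2)$ for $n\ge N^{1+\varepsilon}$.*
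2. *For all $N$ and $n$, we have $e^{-O(\sqrt{\log N})}N\min\{N,n\}\le\mathcal P_L(N,n)\le O(N\min\{N,n\})$.*
3. *For $n\ge N$, $\mathcal P_L(N,n)$ has the order of the maximum number of edges in an $N\times N$ bipartite graph that decomposes into $n$ uniquely restricted matchings.*
4. *For $n=\Theta(N)$, we have $\mathcal P_L(N,n)=o(N^2)$.*

Thus the construction of Yu et al. has optimal order whenever the dimension is polynomially smaller than the sample size. It ceases to be optimal when the two are proportional, and the saving comes from Szemerédi's regularity lemma.

**Question Q3**: Is this cost caused by approaching the largest radius?

**Theorem 1.3** (Informal). *Let the samples lie in $[0,1]^n$ and let $0<\gamma<\lambda_{\mathcal D}/2$. The budget $\lambda_{\mathcal D}/2-\gamma$ can be met with $O\big(n/\gamma+(N+nN^{19/20})\log^2N\big)$ nonzero parameters.*

For $n=N$ and fixed $\gamma$, this is polynomially smaller than the lower bound in Theorem 1.2.

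## 2 Related Work

**Memorization.** Vardi et al. (2022) and Yang & Yang (2026) give nearly tight bounds for separated data. For arbitrarily spaced points, $\Omega(N)$ parameters are necessary (Sontag, 1997; Siegel, 2023). Sontag's dimension argument is the closest ancestor of our lower bound.

**Robust Memorization.** The problem and the $O(Nn)$ construction are due to Yu et al. (2024). Egosi et al. (2025) study the necessary width. Kim et al. (2025) bound the size in terms of the ratio of radius to separation, mainly for the $L_2$ norm. Their lower bounds, and that of Li et al. (2022), come from VC dimension or first-layer width. Kim et al. observe that their VC argument stops at $\sqrt{Nn}$. Hong et al. (2026) realize McShane–Whitney Lipschitz extensions by sparse ReLU networks, and Section 5.3 uses a formula of that kind.

**Ruzsa–Szemerédi Graphs.** An $N$-vertex graph that decomposes into $N$ induced matchings has $o(N^2)$ edges, and can have $N^2e^{-O(\sqrt{\log N})}$ edges (Ruzsa & Szemerédi, 1978, using Behrend, 1946). With $N^{1+\varepsilon}$ matchings it can be nearly complete (Alon et al., 2012). Uniquely restricted matchings (Golumbic et al., 2001) relax induced ones. Yoshida (2026) packs $N^{1-\varepsilon}$ such matchings of linear size, and Lemma C.2 is a version of his construction.

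**Construction Techniques.** Our networks combine bit extraction (Bartlett et al., 1998), shifted quantizers (Yarotsky, 2018; Lu et al., 2021), folding (Telgarsky, 2016), randomized Hadamard transforms (Ailon & Chazelle, 2009) and fingerprints modulo primes (Karp & Rabin, 1987).

## 3 Preliminaries

Write $[m]=\{1,\dots,m\}$ and $\sigma(v)=\max\{v,0\}$. Let $x^{(k)}$ be the $k$-th coordinate of $x$, and let $\mathbb B_\infty(x,\mu)$ be the closed $L_\infty$ ball. Implied constants are absolute unless stated otherwise.

A network $\mathcal F:\mathbb R^n\to\mathbb R$ has hidden layers $X_l=\sigma(W_lX_{l-1}+b_l)$, an affine output layer and no skip connections. Its number of nonzero weights and biases is $\mathrm{para}(\mathcal F)$. The prediction $\widehat{\mathcal F}(x)$ is the label nearest to $\mathcal F(x)$, with ties going to the smaller label.

A pair $\{i,j\}$ is *mixed* if $y_i\ne y_j$. Every dataset is assumed to have a mixed pair and to satisfy $\lambda_{\mathcal D}>0$.

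**Definition 3.1.** Let $\mathcal P(\mathcal D)$ be the least $p$ with the following property: for every $\mu\in(0,\lambda_{\mathcal D}/2)$, some network with $\mathrm{para}(\mathcal F)\le p$ satisfies $\widehat{\mathcal F}=y_i$ on $\mathbb B_\infty(x_i,\mu)$ for all $i$. Let $\mathcal P_L(N,n)$ be the maximum of $\mathcal P(\mathcal D)$ over datasets of size $N$ in $\mathbb R^n\times[L]$.

This corresponds to Definition B.2 of Yu et al. (2024). Architectures fixed in advance are treated in Proposition 5.4.

**Definition 3.2.** A *cut* $(k,t)$ is the hyperplane $x^{(k)}=t$, with *direction* $k$ and *level* $t$. It *$r$-separates* $\{i,j\}$ if, after possibly exchanging $i$ and $j$,
$$x_i^{(k)}+r\le t\le x_j^{(k)}-r.\tag{1}$$
For $0<r\le\lambda_{\mathcal D}/2$, let $h_r(\mathcal D)$ be the least number of cuts that $r$-separate all mixed pairs. Put $h(\mathcal D)=h_{\lambda_{\mathcal D}/2}(\mathcal D)$. Let $h(N,n)$ be the maximum of $h(\mathcal D)$ over datasets of size $N$ in $\mathbb R^n$, with any number of labels.

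A mixed pair $\{a,b\}$ is a *contact* at $(k,t)$ if
$$x_a^{(k)}+\lambda_{\mathcal D}/2=t=x_b^{(k)}-\lambda_{\mathcal D}/2,\qquad |x_a^{(l)}-x_b^{(l)}|<\lambda_{\mathcal D}\quad(l\ne k).$$
In that case $(k,t)$ is the only cut that $(\lambda_{\mathcal D}/2)$-separates the pair.

**Definition 3.3.** A matching in a bipartite graph is *triangular* if its edges can be listed as $a_1b_1,\dots,a_sb_s$, with the $a_p$ on the left, so that $a_pb_q$ is a non-edge whenever $p<q$. Let $R(N,n)$ be the maximum number of edges in a bipartite graph with $N$ vertices on each side whose edges can be partitioned into at most $n$ triangular matchings.

These are exactly the uniquely restricted matchings (Golumbic et al., 2001), although we use only the definition above. Induced matchings are triangular, and $R(N,n)\le N\min\{N,n\}$.

**Lemma 3.4.** *Let $H$ be an inclusion-minimal set of cuts that $r$-separates all mixed pairs. Then $|H|\le R(N,n)$, and $H$ has at most $N$ cuts in each direction.*

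*Proof.* For every cut, choose a mixed pair that no other cut of $H$ separates, and order it as in (1). These $|H|$ distinct ordered pairs form a bipartite graph on two copies of $[N]$.

Let $t_1<\dots<t_s$ be the levels in one direction, with pairs $(a_p,b_p)$. For $p<q$, both $t_p$ and $t_q$ separate $\{a_p,b_q\}$, so $a_pb_q$ is a non-edge. In particular $a_p\ne a_q$ and $b_p\ne b_q$. Each direction therefore gives a triangular matching. ∎

## 4 Optimal Robust Memorization and Cuts

This section proves a necessary condition and two sufficient conditions. Theorem 1.3 is contained in Corollary 4.6.

### 4.1 Necessary Number of Parameters

**Theorem 4.1.** *If $\mathcal D$ has $s$ contacts whose levels are algebraically independent over $\mathbb Q$, then $\mathcal P(\mathcal D)\ge s$.*

**Proof Sketch.** Draw a line through each contact and record where the prediction changes. With fewer than $s$ parameters, these $s$ positions lie in a closed semialgebraic set of dimension less than $s$. As $\mu\to\lambda_{\mathcal D}/2$, they must converge to the contact levels, which lie outside that set. The proof is in Appendix B.1. ∎

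A dataset that needs many cuts may have few contacts, or contacts at dependent levels. The next result removes both obstacles without changing $N$ or $n$. Its proof is in Appendix B.2.

**Proposition 4.2.** *For every dataset $\mathcal D$, there is a two-label dataset of the same size and dimension that has at least $h(\mathcal D)/4$ contacts with algebraically independent levels.*

**Corollary 4.3.** $\mathcal P_L(N,n)\ge h(N,n)/4$ *for every $L\ge2$.*

### 4.2 Sufficient Number of Parameters

The first bound is the construction of Yu et al. (2024), restricted to the coordinates that matter.

**Proposition 4.4.** $\mathcal P_L(N,n)=O(N\min\{N,n\})$.

*Proof.* Choose $S_i\subset[n]$ of size $\min\{N,n\}$ so that, for every mixed pair $\{i,j\}$, some $k\in S_i$ has $|x_i^{(k)}-x_j^{(k)}|\ge\lambda_{\mathcal D}$. Set
$$d_i(x)=\max_{k\in S_i}|x^{(k)}-x_i^{(k)}|,\qquad \mathcal F(x)=\max_i\;y_i\,\sigma\Big(1-\frac{\sigma(d_i(x)-\mu)}{\lambda_{\mathcal D}-2\mu}\Big).\tag{2}$$
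On $\mathbb B_\infty(x_j,\mu)$, the $j$-th term equals $y_j$. Terms with the same label are at most $y_j$, and the other terms vanish. Computing the maxima by balanced trees gives the stated size. ∎

To improve this, a cut shared by many cubes must be paid for only once. Put
$$\Delta(N,n)=(N+nN^{19/20})\log^2N.$$

**Theorem 4.5.** *Let $0<\mu<r\le\lambda_{\mathcal D}/2$. There is a network with $\mathcal F=y_i$ on every $\mathbb B_\infty(x_i,\mu)$ and*
$$\mathrm{para}(\mathcal F)=O\big(h_r(\mathcal D)+\Delta(N,n)\big).$$

**Proof Sketch.** Replace each coordinate by a continuous version of its rank among the cuts. This costs $O(h_r(\mathcal D))$ and maps the cubes into boxes with integer corners. On a block of about $N^{1/20}$ coordinates, fingerprints reduce the tests for all $N$ boxes to one product of an integer matrix with a short vector.

We evaluate this product by bit extraction. A continuous network cannot round correctly everywhere, so we spread the computation over many shifted quantizers. Only a few fail on any input, and a Hadamard transform dilutes their errors. The proof is in Appendices B.3 and B.4. ∎

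**Corollary 4.6.** *(1) If the samples lie in $[0,1]^n$ and $0<\gamma<\lambda_{\mathcal D}/2$, then $O(n/\gamma+\Delta(N,n))$ parameters suffice for budget $\lambda_{\mathcal D}/2-\gamma$.*

*(2) If the samples lie in $\{0,\dots,K\}^n$, then $\mathcal P(\mathcal D)=O(nK+\Delta(N,n))$.*

*Proof.* For (1), take $r=(\lambda_{\mathcal D}-\gamma)/2$. For each mixed pair, the levels satisfying (1) in some direction form a subinterval of $[0,1]$ of length at least $\gamma$. Cuts at the multiples of $\gamma$ therefore suffice. For (2), take $r=\lambda_{\mathcal D}/2$ and the levels $j+r$ with $0\le j<K$. ∎

## 5 The Optimal Number of Parameters

Theorem 1.1 is Theorem 5.2, and Theorem 1.2 follows by combining it with Theorem 5.1.

### 5.1 The Maximum Number of Cuts

**Theorem 5.1.** *Let $N\ge2$ and $n\ge1$.*

1. *$h(N,n)\le R(N,n)$. If $n\ge N$, then also $h(N,n)\ge R(N,n)/18$.*
2. *$h(N,n)\ge2^{-10d-5}N\min\{n,N^{1-2/d}\}$ for every integer $d\ge4$.*
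3. *For every $\varepsilon>0$, there is $c_\varepsilon>0$ such that $h(N,n)\ge c_\varepsilon N^2$ whenever $n\ge N^{1+\varepsilon}$.*
4. *For fixed $K$, we have $R(N,n)=o(N^2)$ as $N\to\infty$, uniformly in $n\le KN$.*

**Proof Sketch.** A triangular matching can be realized by contacts in a single direction. Additional directions must then separate the non-edges. When $n\ge N$, there is room for them. When $n<N$, we use the tensor square of a smaller graph, whose non-edges need few directions. Part 4 adapts the regularity argument of Ruzsa and Szemerédi. The proof is in Appendices C.1 and C.2. ∎

Taking $d=\max\{4,\lceil2/\varepsilon\rceil\}$ in part 2 gives $h(N,n)=\Theta_\varepsilon(Nn)$ for $n\le N^{1-\varepsilon}$. Taking $d=4+\lceil\sqrt{\log N}\rceil$ gives, for all $n$,
$$h(N,n)\ge e^{-O(\sqrt{\log N})}N\min\{N,n\}.\tag{3}$$

### 5.2 Matching Bounds

**Theorem 5.2.** *There is an absolute constant $C$ such that $h(N,n)/4\le\mathcal P_L(N,n)\le Ch(N,n)$ for all $N,L\ge2$ and $n\ge1$.*

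*Proof.* The lower bound is Corollary 4.3. If $n\le N^{1/2}$ or $n\ge N^{41/40}$, Theorem 5.1 gives $h(N,n)=\Omega(N\min\{N,n\})$, so Proposition 4.4 applies. In the remaining range,
$$\frac{\Delta(N,n)}{N\min\{N,n\}}\le(N^{-1/2}+N^{-1/40})\log^2N.$$
Hence $\Delta(N,n)=O(h(N,n))$ by (3), and Theorem 4.5 applies with $r=\lambda_{\mathcal D}/2$. ∎

*Remark* 5.3. By passing to the bipartite double cover, every $N$-vertex graph that decomposes into $N$ induced matchings has $O(\mathcal P_2(N,N))$ edges. Any quantitative upper bound on network size at $n=N$ is thus also an upper bound for the Ruzsa–Szemerédi problem.

The saving at $n=\Theta(N)$ does not depend on choosing the wiring after seeing the data. The next result is proved in Appendix C.3.

**Proposition 5.4.** *If $n\le N^{41/40}$, one architecture with $O(h(N,n))$ adjustable parameters, some of which may be set to zero, is an optimal robust memorization of every dataset of size $N$ in $\mathbb R^n$.*

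Some restriction on $n$ is necessary, because a fixed architecture must read all $n$ coordinates.

### 5.3 Optimal Robust Memorization via Lipschitz

For labels $\pm1$, Yu et al. (2024) also consider exact interpolation with the smallest possible $L_\infty$ Lipschitz constant, $2/\lambda_{\mathcal D}$. They use $O(Nn\log n)$ parameters. Let $\mathcal P^{\rm Lip}(N,n)$ be the optimal worst-case number.

**Corollary 5.5.** *We have $h(N,n)/4-1\le\mathcal P^{\rm Lip}(N,n)\le O(N\min\{N,n\})$. In particular, $\mathcal P^{\rm Lip}(N,n)=\Theta_\varepsilon(N\min\{N,n\})$ if $n\le N^{1-\varepsilon}$ or $n\ge N^{1+\varepsilon}$.*

*Proof.* With $d_i$ from (2), the function
$$\min\Big\{1,\,-1+\frac{2}{\lambda_{\mathcal D}}\min_{i:\,y_i=-1}d_i(x)\Big\}$$
interpolates the data with the required constant and size. Conversely, if $\mathcal F$ is such an interpolant, then $(\mathcal F+3)/2$ robustly memorizes the corresponding labels $1,2$ for every $\mu<\lambda_{\mathcal D}/2$. It has at most one more parameter, so Corollary 4.3 applies. ∎

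## 6 Conclusion

The worst-case parameter count for optimal $L_\infty$ robust memorization equals, up to a constant factor, the worst-case number of cuts that separate the classes. It has order $N\min\{N,n\}$ when $N$ and $n$ differ polynomially, and strictly smaller order when they are proportional.

**Problems for further study.** We have no closed form for $h(N,n)$ when $n=N^{1\pm o(1)}$. Theorem 4.1 does not quantify how close $\mu$ must be to $\lambda_{\mathcal D}/2$. The networks of Theorem 4.5 are deep and use very large weights, and we have not optimized their constants. We do not know whether $o(N^2)$ parameters suffice at $n=N$ when the depth is bounded.

## A Preliminary Results about Small Networks

A *circuit* is a layered network in which each unit applies either $\sigma$ or the identity to an affine function of the preceding layer. Its *size* is its number of nonzero weights and biases. Since $v=\sigma(v)-\sigma(-v)$, a circuit converts to a ReLU network with a constant-factor increase in size.

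Sizes add when circuits are composed, or when circuits of equal depth run in parallel. All parallel circuits below have equal depth, so there is no hidden cost for carrying values between layers. Absolute values and clipping have size $O(1)$, and the maximum or minimum of $m$ numbers has size $O(m)$.

**Lemma A.1.** *Let $\ell\ge1$ be an integer and $0<\gamma<1$. A circuit of size $O(\ell)$, with depth depending only on $\ell$, outputs $(\lfloor v\rfloor,v-\lfloor v\rfloor)$ whenever $0\le v<2^\ell$ and $v-\lfloor v\rfloor\le1-\gamma$.*

*Proof.* Start with $(z,w)=(0,v)$. For $j=\ell-1,\dots,0$, compute
$$b=\big(\sigma(w-2^j+\gamma)-\sigma(w-2^j)\big)/\gamma$$
and replace $(z,w)$ by $(z+2^jb,w-2^jb)$. Inductively, $w$ has the same fractional part as $v$, so $w\notin(2^j-\gamma,2^j)$. Thus $b$ is the indicator of $w\ge2^j$, which is the next binary digit of $v$. ∎

**Lemma A.2.** *Let $M$ be a power of two. A circuit of size $O(M\ell\log(2M))$ maps $\sum_{g=1}^Mc_g2^{(g-1)\ell}$ to $(c_1,\dots,c_M)$, for all integers $0\le c_g<2^\ell$.*

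*Proof.* To split an integer $w$ with $2b$ binary digits into halves, apply Lemma A.1 to $w/2^b$ with $\gamma=2^{-b}$, and multiply the second output by $2^b$. This has size $O(b)$. Split recursively. Each of the $\log_2M$ rounds has total size $O(M\ell)$. ∎

**Lemma A.3.** *Let $\Lambda\ge1$ be an integer, $P\ge1$ and $0\le v_0<P$. A circuit of size $O(\Lambda)$, with depth depending only on $\Lambda$, computes $\mathrm{dist}(v,v_0+P\mathbb Z)$ on $[0,2^\Lambda]$.*

*Proof.* Start with $w=|v-v_0|\le2^\Lambda P$. For $j=\Lambda-1,\dots,0$, replace $w$ by $|w-2^jP|$. This preserves the distance to $P\mathbb Z$ and maps $[0,2^{j+1}P]$ into $[0,2^jP]$. Output $\min\{w,P-w\}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

We use two standard facts (Bochnak et al., 1998, Sections 2.8 and 5.2). First, a subset of $\mathbb R^s$ defined by a first-order formula over the ordered field $\mathbb R$ with rational coefficients is *semialgebraic over $\mathbb Q$*. That is, it is a finite Boolean combination of sign conditions on rational polynomials. Second, taking semialgebraic images or closures does not increase dimension.

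Put $r=\lambda_{\mathcal D}/2$, and let contact $e\in[s]$ be the pair $\{a_e,b_e\}$ at $(k_e,t_e)$. For each $l\ne k_e$, choose a rational number at distance less than $r$ from both $x_{a_e}^{(l)}$ and $x_{b_e}^{(l)}$. Let $w_e(v)$ be the point with these coordinates and with $k_e$-th coordinate $v$. Choose a closed interval $J_e\subset(t_e-r,t_e+r)$ with rational endpoints and with $t_e$ in its interior.

For all sufficiently small $\gamma>0$, we have $t_e\pm\gamma\in J_e$ and
$$w_e(t_e+\gamma)\in\mathbb B_\infty(x_{b_e},r-\gamma),\qquad w_e(v)\in\mathbb B_\infty(x_{a_e},r-\gamma)\ \text{ for }v\in J_e,\ v\le t_e-\gamma.\tag{4}$$

Consider a nonconstant network with fewer than $s$ nonzero parameters. Each layer has a nonzero weight, so its depth is less than $s$. Repeatedly deleting hidden units with no nonzero outgoing weight makes its width less than $s$. All such networks are therefore represented in a finite list of architectures, each with fewer than $s$ adjustable parameters.

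Fix one architecture, with networks $\mathcal F_\theta$. Define
$$\tau_e(\theta)=\inf\{v\in J_e:\widehat{\mathcal F}_\theta(w_e(v))=y_{b_e}\},\qquad e\in[s],$$
for those $\theta$ that make all $s$ sets nonempty. The map $\tau$ is semialgebraic over $\mathbb Q$. Let $Z$ be the union, over the finite list, of the closures of the images of these maps. Then $Z$ is closed, is semialgebraic over $\mathbb Q$, and has dimension less than $s$.

No nonzero rational polynomial vanishes at $t=(t_1,\dots,t_s)$. If $t$ belonged to $Z$, the sign conditions defining $Z$ would hold on a neighborhood of $t$, contradicting the dimension bound. Hence $\mathrm{dist}_\infty(t,Z)>0$.

Choose $\gamma$ smaller than this distance and small enough for (4). A robust memorization with budget $r-\gamma$ is nonconstant. If it had fewer than $s$ parameters, (4) would give $\|\tau(\theta)-t\|_\infty\le\gamma$, a contradiction. ∎

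### B.2 Proof of Proposition 4.2

We first record a form of the equivalence between proper and unit interval representations (Roberts, 1969). This form also preserves coincidences of endpoints.

**Lemma B.1.** *Suppose $l_1<\dots<l_N$, $r_1<\dots<r_N$ and $l_i<r_i$ for all $i$. There is a strictly increasing $\varphi:\mathbb R\to\mathbb R$ with $\varphi(r_i)=\varphi(l_i)+2$ for all $i$.*

*Proof.* Let $f$ linearly interpolate $f(l_i)=r_i$, with slope one outside $[l_1,l_N]$. It is an increasing bijection, and $f(v)-v\ge\min_i(r_i-l_i)>0$. The iterates $f^j([0,f(0)))$, $j\in\mathbb Z$, therefore partition $\mathbb R$ in order. Set $\varphi(f^j(v))=2j+2v/f(0)$ for $0\le v<f(0)$. ∎

Scale $\mathcal D$ so that $\lambda_{\mathcal D}=2$. For a configuration $z=(z_1,\dots,z_N)$, write $i\prec_k^zj$ if $z_i^{(k)}+1\le z_j^{(k)}-1$. Call $z$ *admissible* if:

- $i\prec_k^zj$ implies $i\prec_k^xj$, where $x$ is the original configuration;
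- every mixed pair is comparable under some $\prec_k^z$;
- for each $k$, the $2N$ endpoints $z_i^{(k)}\pm1$ are distinct.

Multiplying $x$ by a number slightly larger than one, and then perturbing it, gives an admissible configuration. Choose an admissible $z$ that minimizes the number of triples $(i,j,k)$ with $i\prec_k^zj$.

A *gap* $(a,b)$ in direction $k$ is a right endpoint $z_a^{(k)}+1$ that is immediately followed, among the $2N$ endpoints, by a left endpoint $z_b^{(k)}-1$.

**Step 1. There are at least $h(\mathcal D)$ gaps.** For a gap in direction $k$, let $A$ index the intervals to its left and $B$ those to its right. Every pair in $A\times B$ satisfies $\prec_k^z$, hence also $\prec_k^x$. Thus
$$\max_{i\in A}x_i^{(k)}+1\le\min_{j\in B}x_j^{(k)}-1,$$
and one cut separates all these pairs in $\mathcal D$. Whenever $i\prec_k^zj$, a gap lies between their intervals. The cuts obtained from the gaps therefore separate all mixed pairs.

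**Step 2. Each gap pair is mixed and is incomparable in every other direction.** Suppose this fails for a gap $(a,b)$ in direction $k$. Exchange its two endpoints. The orders among left endpoints and among right endpoints do not change, and every interval keeps positive length. Lemma B.1 realizes the new order by intervals of length two. This deletes only the relation $a\prec_k^zb$ and preserves admissibility, contradicting minimality.

**Step 3. Select a quarter of the gaps.** Map the labels independently and uniformly to $\{1,2\}$. For some outcome, at least half of the gap pairs remain mixed. Fix that outcome.

In one direction, the gap pairs form disjoint directed paths, because each index has one endpoint of each kind and coordinates increase along a gap. We can therefore select at least half of the surviving pairs so that those in the same direction are vertex-disjoint. This gives $s\ge h(\mathcal D)/4$ gaps.

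**Step 4. Close the selected gaps.** For each one, move its right endpoint forward onto the following left endpoint. Then apply Lemma B.1 in every direction. No relation $\prec_k$ changes, and a coordinate difference now equals two exactly for the selected gaps. With the new labels, the separation bound is two, and the selected pairs are contacts by Step 2.

Finally, translate the two members of each selected pair together in its direction. These translations can be made independently, because the selected pairs in one direction are disjoint. Small translations preserve all relations and selected contacts. The $s$ levels thus range over an open subset of $\mathbb R^s$, which contains an algebraically independent tuple. ∎

### B.3 Two Lemmas

Throughout this subsection, $N$ exceeds a sufficiently large absolute constant.

**Lemma B.2.** *Let $q\le N^{1/6}$ and $A\in\{0,1,2\}^{N\times q}$. A circuit of size $O(N\log^2N)$ maps every $\xi\in[0,1]^q$ to a vector $Y$ with $\|Y-A\xi\|_\infty\le1$.*

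*Proof.* Choose powers of two $T\in[N^{5/6},2N^{5/6})$ and $M\in[N^{1/6},2N^{1/6})$. Pad $A$ with zero rows and divide it into blocks $A_1,\dots,A_M$ of $T$ rows each. Let $W$ be the $T\times T$ Walsh–Hadamard matrix, which has entries $\pm1$ and satisfies $W^\top W=TI$.

**Step 1. Flatten the blocks.** Put $K=\lceil\sqrt{8T\ln(4Tq)}\rceil$. For a random diagonal sign matrix $D_g$, Hoeffding's inequality shows that a given entry of $Z_g=WD_gA_g$ exceeds $K$ in absolute value with probability at most $1/(2Tq)$. By a union bound, we can fix each $D_g$ so that all entries of $Z_g$ are integers in $[-K,K]$.

**Step 2. Quantize.** For $t=0,\dots,T-1$ and $j\in[q]$, apply Lemma A.1 to $N\xi_j+t/T$ with $\gamma=1/T$. Call the first output $z_j^t$. Say that $t$ is *good* if all $q$ of these inputs have fractional part at most $1-1/T$.

For fixed $j$, the fractional parts are spaced $1/T$ apart, so at most one $t$ violates the condition. Hence at most $q$ indices are bad. For good $t$,
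$$z^t\in\{0,\dots,N\}^q,\qquad\|z^t/N-\xi\|_\infty\le1/N.$$

**Step 3. Pack and unpack.** Index the rows of $Z_g$ by $0,\dots,T-1$. For good $t$, the numbers $c_{g,t}=(Z_gz^t)_t+qKN$ are integers in $[0,2qKN]$. Choose $\ell=O(\log N)$ with $2^\ell>2qKN$.

For each $t$, the number $\sum_gc_{g,t}2^{(g-1)\ell}$ is a single affine function of $z^t$, so it costs at most $q+1$ parameters. Apply Lemma A.2 to it. Subtract $qKN$ from each output, divide by $N$, and clip to $[-qK,qK]$. Call the results $\hat c_{g,t}$. Since $|(Z_g\xi)_t|\le qK$,
$$|\hat c_{g,t}-(Z_g\xi)_t|\le\begin{cases}qK/N,&t\text{ good},\\2qK,&t\text{ bad}.\end{cases}$$

**Step 4. Invert the transform.** Output $Y_g=T^{-1}D_gW^\top\hat c_g$. Since $T^{-1}D_gW^\top Z_g=A_g$,
$$\|Y_g-A_g\xi\|_\infty\le\frac{qK}{N}+\frac{2q^2K}{T}=O\big(N^{-1/12}\sqrt{\log N}\big),$$
which is at most one for large $N$.

Steps 2 and 3 have size $O(Tq\log N+TM\log^2N)$. Step 4 has size $O(MT\log T)$ by the fast Walsh–Hadamard transform. Both $Tq$ and $TM$ are $O(N)$. ∎

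**Lemma B.3.** *Let $m=\lceil N^{1/20}\rceil$. For $i\in[N]$, let $Q_i=\prod_{k=1}^m[\alpha_{ik},\beta_{ik}]\subset[0,N]^m$ be a box with integer endpoints. A circuit of size $O(N\log^2N)$ computes nonnegative functions $g_1,\dots,g_N$ on $[0,N]^m$ such that*
$$g_i(u)=0\ \text{ if }u\in Q_i,\qquad g_i(u)\ge1\ \text{ if }\mathrm{dist}_\infty(u,Q_i)\ge1.$$
*Its architecture depends only on $N$.*

*Proof.* Put $\Lambda=\lceil\log_2(N+1)\rceil$ and $s=32m\Lambda^2$. Let $\Pi$ be the set of the first $s$ primes. For $0\le j<\Lambda$, $c\in\mathbb Z$ and $p\in\Pi$, define
$$I_{j,c}=[c2^j,(c+1)2^j-1],\qquad\psi_{j,p,c}(v)=\sigma\big(1-\mathrm{dist}(v,I_{j,c}+p2^j\mathbb Z)\big).$$
The function $\psi_{j,p,c}$ depends on $c$ only modulo $p$.

The integers in $[0,2^\Lambda)$ outside $[\alpha_{ik},\beta_{ik}]$ form a prefix and a suffix. Binary expansion partitions them using at most $2\Lambda$ intervals $I_{j,c}$. Let $\mathcal I_{ik}$ be the set of their indices $(j,c)$, and put
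$$S_i(u)=\sum_{k=1}^m\ \sum_{(j,c)\in\mathcal I_{ik}}\ \sum_{p\in\Pi}\psi_{j,p,c}(u_k).$$

**Property 1.** *If $\mathrm{dist}_\infty(u,Q_i)\ge1$, then $S_i(u)\ge s/2$.* For some $k$, an integer nearest to $u_k$ lies outside $[\alpha_{ik},\beta_{ik}]$. It belongs to some $I_{j,c}$ with $(j,c)\in\mathcal I_{ik}$. Then $\psi_{j,p,c}(u_k)\ge1/2$ for all $p$.

**Property 2.** *If $u\in Q_i$, then $S_i(u)\le s/8$.* Fix $k$ and $(j,c)\in\mathcal I_{ik}$, and suppose $\psi_{j,p,c}(u_k)>0$. The set $I_{j,c}+p2^j\mathbb Z$ is a union of intervals with integer endpoints, so it contains some $z\in\{\lfloor u_k\rfloor,\lceil u_k\rceil\}$. Thus $p$ divides $\lfloor z/2^j\rfloor-c$.

This integer is nonzero, because $z\in[\alpha_{ik},\beta_{ik}]$. Its absolute value is less than $2^\Lambda$, so it has at most $\Lambda$ prime divisors. At most $2\Lambda$ primes therefore contribute for each $k$ and $(j,c)$. This gives $S_i(u)\le4m\Lambda^2=s/8$.

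Let $\xi(u)$ list all values $\psi_{j,p,c}(u_k)$ with $0\le c<p$. The $s$-th prime is $O(s\log s)$, so this list has length
$$q=m\Lambda\sum_{p\in\Pi}p=O(m^3\Lambda^6)=O(N^{3/20}\log^6N).$$
Hence $q\le N^{1/6}$ for large $N$.

If $v_0$ is the midpoint of $I_{j,c}$, the distance in the definition of $\psi_{j,p,c}$ equals
$$\sigma\big(\mathrm{dist}(v,v_0+p2^j\mathbb Z)-(2^j-1)/2\big).$$
Lemma A.3 thus computes $\xi(u)$ with total size $O(q\Lambda)$.

Each $\mathcal I_{ik}$ has at most two intervals of any one length. Consequently $S(u)=A\xi(u)$ for some $A\in\{0,1,2\}^{N\times q}$. Apply Lemma B.2 and set $g_i=\sigma(Y_i-s/8-1)$. The two properties give the conclusion, since $3s/8-2\ge1$. The boxes affect only the values of the parameters. ∎

### B.4 Proof of Theorem 4.5

For bounded $N$, use Proposition 4.4. Otherwise, take a minimum set of cuts that $r$-separates all mixed pairs, and let $H_k$ be its set of levels in direction $k$. Lemma 3.4 gives $|H_k|\le N$.

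**Step 1.** With $\gamma=r-\mu$, compute
$$u_k(x)=\sum_{t\in H_k}\frac{\sigma(x^{(k)}-t+\gamma)-\sigma(x^{(k)}-t-\gamma)}{2\gamma}\in[0,N].\tag{5}$$
This has total size $O(h_r(\mathcal D))$. Each summand lies in $[0,1]$. It vanishes for $x^{(k)}\le t-\gamma$ and equals one for $x^{(k)}\ge t+\gamma$. Put
$$\alpha_{ik}=|\{t\in H_k:t\le x_i^{(k)}-r\}|,\qquad\beta_{ik}=|\{t\in H_k:t<x_i^{(k)}+r\}|.$$
Then $u$ maps $\mathbb B_\infty(x_i,\mu)$ into $Q_i=\prod_k[\alpha_{ik},\beta_{ik}]$. If a chosen cut satisfies (1), then $\alpha_{jk}\ge\beta_{ik}+1$. The boxes of every mixed pair are thus at distance at least one in some coordinate.

**Step 2.** Divide the coordinates into blocks of size $m=\lceil N^{1/20}\rceil$, padding with zero coordinates. Apply Lemma B.3 to each block, and let $E_i(x)$ be the sum of the $i$-th outputs. The total size is $O(\lceil n/m\rceil N\log^2N)=O(\Delta(N,n))$.

**Step 3.** Output $\mathcal F(x)=\max_iy_i\,\sigma(1-E_i(x))$, at cost $O(N)$. For $x\in\mathbb B_\infty(x_j,\mu)$, all $E_i(x)$ are nonnegative and $E_j(x)=0$. Moreover, $E_i(x)\ge1$ whenever $y_i\ne y_j$. Hence $\mathcal F(x)=y_j$. ∎

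## C Proofs for Section 5

### C.1 From Graphs to Datasets

Adding distant samples or zero coordinates shows that $h$ is nondecreasing in both arguments. We also have
$$h(N+N',n)\ge h(N,n)+h(N',n).\tag{6}$$
To see this, scale two datasets to the same separation bound and translate them far apart along $(1,\dots,1)$. No cut then separates a pair inside each of them.

An *empty rectangle* in a bipartite graph is a product of a set of left vertices and a set of right vertices that contains no edge.

**Lemma C.1.** *Let $G$ have $N_1$ vertices on each side and $e\ge1$ edges. Suppose its edges are partitioned into $n_1$ triangular matchings and its non-edges are covered by $n_2$ empty rectangles. Then $h(2N_1,n_1+n_2)\ge e$.*

*Proof.* Use the vertices as samples and the sides as labels. Give each matching $a_1b_1,\dots,a_sb_s$ one coordinate. With $t_p=p/(N_1+1)$, this coordinate equals $t_p-1$ at $a_p$, equals $t_p+1$ at $b_p$, and equals zero elsewhere.

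The edges of that matching have difference exactly two. Every other edge either has an unmatched endpoint or is $a_pb_q$ with $q<p$. In both cases its difference is less than two.

Give each empty rectangle $X\times Y$ a coordinate equal to $-1$ on $X$, to $1$ on $Y$, and to zero elsewhere. Edges differ by at most one in it, while the pairs in the rectangle differ by two.

The separation bound is therefore two. The edges are contacts at $e$ distinct cuts, and all these cuts are needed. ∎

**Lemma C.2** (cf. Behrend, 1946; Yoshida, 2026). *For all integers $N,n\ge1$ and $d\ge2$,*
$$R(N,n)\ge32^{-d}N\min\{n,N^{1-2/d}\}.$$

*Proof.* If $N<2^d$, a single perfect matching suffices. Otherwise, put $m=\lfloor N^{1/d}/2\rfloor\ge N^{1/d}/4$. Squared Euclidean norms on $[m]^d$ take at most $dm^2$ values. We can thus choose a set $V\subset[m]^d$ of vectors of equal norm with $\min\{n,m^{d-2}/d\}\le|V|\le n$.

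On two copies of $[2m]^d$, take the disjoint matchings $M_v=\{(x,x+v):x\in[m]^d\}$ for $v\in V$. Order $M_v$ by increasing $\langle v,x\rangle$, breaking ties arbitrarily.

Suppose $x$ precedes $x'$ and $(x,x'+v)$ is an edge. Then $w=x'+v-x\in V$ and $\langle v,w\rangle\ge\|v\|_2^2$. Equality of norms forces $w=v$, so $x=x'$, a contradiction. Thus each $M_v$ is triangular. The graph has $m^d|V|$ edges, and the bound follows using $d\le2^d$. ∎

### C.2 Proof of Theorem 5.1

**Part 1.** The upper bound is Lemma 3.4. For the lower bound, take a graph attaining $R(N,n)$. Keep its $\lceil n/2\rceil$ largest matchings and a random set of $\lfloor N/2\rfloor\ge N/3$ vertices on each side. Some choice keeps at least $R(N,n)/18$ edges, and the matchings remain triangular.

One empty rectangle for each left vertex covers the non-edges. Since $\lceil n/2\rceil+\lfloor N/2\rfloor\le n$, Lemma C.1 gives the result.

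**Part 2.** Equally spaced points on a coordinate axis, with alternating labels, give $h(N,n)\ge N-1$. This settles $n<4$. For $n\ge4$, put
$$N_1=\min\{\lfloor\sqrt{N/2}\rfloor,\lfloor n/4\rfloor\},\qquad n_1=\lfloor\sqrt{n/2}\rfloor.$$
Let $G$, with sides $A$ and $B$, attain $R(N_1,n_1)$. In its tensor square, join $(a,a')\in A^2$ to $(b,b')\in B^2$ when both $ab$ and $a'b'$ are edges of $G$.

The products of two matchings partition its edges. Each product is triangular in lexicographic order, because $(p,p')<(q,q')$ implies $p<q$ or $p'<q'$.

Let $\Gamma(a)$ be the neighborhood of $a$ in $G$. The $2N_1$ empty rectangles
$$(\{a\}\times A)\times\big((B\setminus\Gamma(a))\times B\big),\qquad(A\times\{a\})\times\big(B\times(B\setminus\Gamma(a))\big),\qquad a\in A,$$
cover all non-edges. Since $n_1^2+2N_1\le n$, Lemma C.1 gives $h(2N_1^2,n)\ge R(N_1,n_1)^2$. By (6) and Lemma C.2,
$$h(N,n)\ge\frac{N}{4N_1^2}R(N_1,n_1)^2\ge2^{-10d-2}N\min\{n_1^2,N_1^{2-4/d}\}.$$
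We have $n_1^2\ge n/8$. If $N_1=\lfloor n/4\rfloor$, then $N_1^{2-4/d}\ge N_1\ge n/8$, because $d\ge4$. Otherwise $N_1^2\ge N/8$, so $N_1^{2-4/d}\ge N^{1-2/d}/8$. This proves the bound.

**Part 3.** We use the following consequence of Theorem 2.6 of Alon et al. (2012). For every $\varepsilon>0$, there is an integer $C\ge2$ such that, for all large even $j$, some graph on $M=C^j$ vertices has $(1/2-o(1))M^2$ edges, partitioned into at most $M^{1+\varepsilon}$ induced matchings.

Induced matchings remain induced in the bipartite double cover. For large $N$, choose such an $M$ in $[N/C^2,N]$. Then $R(N,n)=\Omega_\varepsilon(N^2)$ for $n\ge N^{1+\varepsilon}$, and part 1 applies. The finitely many smaller $N$ are absorbed into $c_\varepsilon$.

**Part 4.** Fix a small $\eta>0$, and let $G$ attain $R(N,n)$. By the regularity lemma (Szemerédi, 1978), for large $N$ its $2N$ vertices have a partition into at most $K_0(\eta)$ parts with the following property. All but $O(\eta N^2)$ edges join two parts $V,V'$ forming an $\eta$-regular pair of density at least $2\eta$. In such a pair, any $X\subset V$ and $Y\subset V'$ with $|X|\ge\eta|V|$ and $|Y|\ge\eta|V'|$ are joined by an edge.

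Mark the exceptional edges. For every triangular matching and every part $V$, also mark the first $\lceil\eta|V|\rceil$ edges whose left endpoint is in $V$, and the last $\lceil\eta|V|\rceil$ edges whose right endpoint is in $V$. If there are fewer such edges, mark them all.

Suppose an edge $a_pb_p$ is unmarked, with $a_p\in V$ and $b_p\in V'$. Within its matching, put
$$X=\{a_q\in V:q<p\},\qquad Y=\{b_q\in V':q>p\}.$$
The marking gives $|X|\ge\eta|V|$ and $|Y|\ge\eta|V'|$, so an edge joins $X$ to $Y$. This contradicts triangularity. Every edge is therefore marked, and
$$R(N,n)\le O(\eta N^2)+2n\big(2\eta N+K_0(\eta)\big).$$
For $n\le KN$, divide by $N^2$, let $N\to\infty$, and then let $\eta\to0$. ∎

### C.3 Proof of Proposition 5.4

If $n\le N^{1/2}$, or if $N$ is bounded, use (2) with every $S_i=[n]$. This fixed architecture has size $O(Nn)=O(h(N,n))$.

Otherwise, use the network of Appendix B.4 with $r=\lambda_{\mathcal D}/2$. Only the wiring of (5) depends on the data. Put $b=\lceil N^{1/4}\rceil$ and provide $M=n+\lceil h(N,n)/b\rceil$ slots, each of which sums $b$ adjustable ramp functions of one input. Assign $\lceil|H_k|/b\rceil$ consecutive slots to coordinate $k$.

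A fixed linear circuit with $O(M\log^2M)$ adjustable weights can deliver each coordinate to its slots. First take a sorting network (Batcher, 1968), and replace each comparator by an adjustable $2\times2$ linear map. This realizes any permutation, so it can move each coordinate to its first slot. Unused coordinates are multiplied by zero.

Next, for $j=0,\dots,\lceil\log_2M\rceil$, use a layer in which slot $i$ either keeps its value or copies slot $i-2^j$. Repeated doubling fills every assigned interval of slots.

After the ramps, the transposed circuit adds the slots belonging to each coordinate, and so computes (5). The total size of this stage is
$$O(Mb+M\log^2M)=O\big(h(N,n)+nN^{1/4}\big).$$
The whole architecture has size $O(h(N,n)+\Delta(N,n))$. As shown in the proof of Theorem 5.2, this is $O(h(N,n))$ for $N^{1/2}<n\le N^{41/40}$. ∎
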